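# SPARE-TRIM: THE BUDGET FOR CONNECTION PRUNING, WITH AND WITHOUT SPARE NEURONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Trained ReLU networks usually have far more parameters than training samples. One therefore hopes to prune each layer to about one non-zero parameter per sample at almost no cost in training loss. The Deep-Trim paper derives this budget from $\ell_1$ regularization, under smoothness and general-position conditions. We ask what budget the best possible method can guarantee on arbitrary data. The answer depends on whether the pruned network may use a few more neurons than the original. For $N$ samples, width $m$ and a scalar output, we show that: (a) with no spare neurons the budget is $\Theta(Nm)$ at every fixed depth once $N$ is large, and it reaches $\Theta(N^2)$ with one hidden layer; (b) with one hidden layer, $m\le N/4$ and $k$ spare neurons, it is $\Theta(N+Nm/(k+1))$; (c) with three or more hidden layers, six spare neurons per layer reduce it to $O(N\log N+JN)$ for every width, where $J$ is the depth.

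## 1 INTRODUCTION

Connection pruning compresses a network by setting most weights to zero and adjusting the others (Han et al. (2015); Aghasi et al. (2017)). The Deep-Trim paper (Anonymous) formalizes the task as follows. Given a network with $J$ layers and $N$ samples, find sparse weights for the same architecture whose training loss is larger by at most $\epsilon$. Its Corollary 1 gives the budget $JNk_{\mathcal S}$, where $k_{\mathcal S}$ is the average number of support labels per sample and is at most 1 for a scalar output. The proof needs a stationary point that lies on a single linear piece of the network and has a Jacobian in general position. It is not clear from that proof whether these conditions are needed only by $\ell_1$ regularization or by every method.

Work on memorization suggests that a budget of order $N$ is right. For inputs in general position in $\mathbb R^d$, one hidden layer of $O(\lceil N/d\rceil)$ neurons fits all labels (Baum (1988); Bubeck et al. (2020); see also Madden and Thrampoulidis (2023)). Closest to our question, Nakhleh and Nowak (2025, Proposition 4.1) show that the sparsest shallow interpolant has $O(N)$ non-zero weights if the data are in general position and the width is at least $N$. Lee et al. (2026) compute sparsest interpolants with bounded weights by integer programming. Yun et al. (2019) fit arbitrary distinct inputs with two hidden layers of width $O(\sqrt N)$, using a dense first layer.

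These size bounds all require an architecture wide enough to fit every labeling. They do not cover a narrower network that fits only the labels at hand. In the other direction, Jacot et al. (2022) prove quadratic lower bounds on width, but only for minimizers of a particular penalty.

What, then, is the best budget for the Deep-Trim problem? And since widening at a fixed number of weights helps in experiments (Golubeva et al. (2020)), how much do $k$ extra neurons per layer save? To our knowledge neither question has been studied. We have three findings.

(a) Without spare neurons, no method attains the budget $JN$. Over all widths, the worst case is $\Theta(N^2)$ for one hidden layer and $\Theta(N^{3/2})$ for two.

(b) With $k\ge3$ spare neurons, $O(N+Nm/k+J)$ parameters in total reproduce the training outputs exactly, with no assumption on the data. For one hidden layer this is optimal.

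(c) With three or more hidden layers, six spare neurons do almost as well as doubling the width.

| Hidden layers | No spare neurons | $k$ spare neurons per layer |
|---|---|---|
| one, with $N\ge4m$ | $\Theta(Nm)$ | $\Theta(N+Nm/(k+1))$ |
| two | $\Theta(Nm)$ | $O(N+Nm/(k+1))$ |
| three or more | $\Theta(Nm)$ | $O(N\log N)$ already for $k=6$ |

Table 1: The optimal budget at fixed depth $J$. The last two rows take $N\ge4(m+1)^{J-1}$.

## 2 PROBLEM FORMULATION

Let $\sigma(t)=\max(t,0)$. A network of depth $J$ and width $m$ consists of $J$ affine maps separated by $\sigma$. It has $J-1$ fully connected hidden layers of $m$ neurons, a scalar output, and any input dimension. We write $nnz(f)$ for the number of its non-zero weights and biases.

**Definition 1** (Spare-Trim budget)**.** *Let $\tau_J(N,m,k)$ be the least $\tau$ with the following property. For every network $f$ of depth $J$ and width $m$, all inputs $x_1,\dots,x_N$ and every $\delta>0$, there is a network $\hat f$ of depth $J$ and width $m+k$ such that $nnz(\hat f)\le\tau$ and $|\hat f(x_i)-f(x_i)|\le\delta$ for all $i$.*

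For $k=0$, this budget suffices for Deep-Trim$(\epsilon)$ with any continuous loss and any $\epsilon>0$. For the squared loss it is also necessary, as the labels $f(x_i)$ show. The new weights are unrestricted, so our lower bounds also cover retraining from scratch.

**Two Baselines.** We treat a bias as the weight of a constant feature 1.

**Lemma 1.** *Let $S\subset\mathbb R^D$ have rank $r$. Every linear functional agrees on $\operatorname{span}S$ with one that has at most $r$ non-zero coefficients.*

*Proof.* The matrix whose rows are the vectors of $S$ has $r$ columns that span its column space. □

Applying the lemma to each first-layer neuron gives the upper bound in

$$N-1\;\le\;\tau_J(N,m,k)\;\le\;Nm+(J-2)m(m+1)+m+1.\tag{1}$$

For the lower bound, take $f(x)=\sigma(\sum_a x_a)$ on the inputs $0,e_1,\dots,e_{N-1}$. If $\delta<1/2$, every input coordinate needs a non-zero weight.

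**Wide Networks.** We use one result from the literature.

**Fact 1** (Yun et al. (2019), Theorem 3.1)**.** *If $4\lfloor d_1/4\rfloor\lfloor d_2/4\rfloor\ge N$, a ReLU network with two hidden layers of widths $d_1,d_2$ fits any labels in $[-1,1]$ on any $N$ distinct inputs.*

After rescaling, two hidden layers of width $m_0:=4\lceil\sqrt N/2\rceil$ therefore fit any real labels.

## 3 SPARE-TRIM: LOWER BOUNDS

Our hard inputs have the form $(t,x)$, where $t\in\mathbb R$ is a numerical feature and $x\in\{0,e_1,\dots,e_d\}$ encodes a categorical one. The samples on the line $x=0$ occupy almost every neuron and limit its strength. A few samples on each line $x=e_a$ then demand a slope that only many neurons together can supply. Each of those neurons needs a weight on $x_a$.

**Sawtooth Data.** A *sawtooth of order $n$* is a continuous function $\psi$ on an interval, made of $n+1$ affine pieces that run from $-2$ to $2$, back to $-2$, and so on. Let $\alpha_0,\dots,\alpha_n$ be the absolute slopes of the pieces. The *sample* of $\psi$ consists of the points $t_1<\dots<t_{2n+2}$ at which $\psi=\pm1$. For $1\le i\le n$, the $i$-th turning point lies in the *gap* $(t_{2i},t_{2i+1})$, which is contained in the *window* $I_i=(t_{2i-1},t_{2i+2})$. Only consecutive windows overlap, and gap $i$ meets no window other than $I_i$.

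A *hinge* of size $\gamma\ne0$ at position $b$ is the function $\gamma\sigma(t-b)$. It *serves* window $i$ if $b\in I_i$ and $\gamma$ has sign $(-1)^i$. No hinge serves two windows.

**Lemma 2.** *Let $g$ be an affine function plus finitely many hinges, with $|g-\psi|\le1/3$ on the sample.*

*(a) The hinges serving window $i$ have total absolute size at least $\frac23(\alpha_{i-1}+\alpha_i)$.*

*(b) If there are at most $n+\kappa$ hinges, then at least $n-4\kappa$ of them are* pinned*. This means that the hinge serves a window $I_i$, is the only hinge in $I_i$, and the absolute slopes of $g$ on its two sides are at most $\frac43\alpha_{i-1}$ and $\frac43\alpha_i$.*

*Proof.* Let $i$ be odd; the even case is symmetric. Consider the three chords of $g$ between consecutive points of $t_{2i-1},\dots,t_{2i+2}$.

- The first has slope in $[\frac23\alpha_{i-1},\frac43\alpha_{i-1}]$.
- The third has slope in $[-\frac43\alpha_i,-\frac23\alpha_i]$.
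- The second spans the gap, which has length $1/\alpha_{i-1}+1/\alpha_i$. Its absolute slope is therefore less than $\frac23\min(\alpha_{i-1},\alpha_i)$.

A chord's slope is an average of $g'$, and $g'$ decreases only at negative hinges. Comparing the first and third chords gives (a). Comparing consecutive chords gives a serving hinge in $(t_{2i-1},t_{2i+1})$ and one in $(t_{2i},t_{2i+2})$. So if only one hinge serves window $i$, it lies in the gap.

For (b), designate one serving hinge for each window. Call the other hinges, at most $\kappa$ in number, extra. Suppose that $I_i$ and its neighboring windows contain no extra hinge. The designated hinges of these windows then lie in their gaps, so $I_i$ contains exactly one hinge. The slopes on its two sides are those of the first and third chords, so it is pinned. Each extra hinge lies in at most two consecutive windows, and hence excludes at most four values of $i$. □

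**Theorem 1** (One hidden layer)**.** *Let $N\ge4m$ and $m\ge23(k+1)$. There are $N$ inputs and a depth-2 network $f$ of width $m$, taking the values $\pm1$ on them, with the following property. Every depth-2 network of width $m+k$ that is within $1/3$ of $f$ on these inputs has at least*

$$\frac{Nm}{900(k+1)}$$

*non-zero first-layer weights.*

*Proof.* Put $\kappa=k+1$, $n=m-1$, $q=10\kappa$ and $c=q+1$, so that $n\ge2c$. Let $\Lambda$ be the largest even integer with $c\Lambda\le n$. Then $\Lambda\ge2$ and $\Lambda\ge n/(2c)$. Put $d=\lfloor N/(4c)\rfloor\ge N/(88\kappa)$, and define

$$f(t,x)=-2+4\sigma(t)+8\sum_{j=1}^n(-1)^j\,\sigma\Big(t-j+w_j\sum_{a=1}^d x_a\Big).$$

On the line $x=0$ this is a sawtooth of order $n$ on $[0,n+1]$, with slopes $\pm4$.

On the lines $x=e_a$, neuron $j$ has its hinge at $j-w_j$. Use the $w_j$ to put $\Lambda/2$ even-indexed neurons at $-c$. For each $1\le i\le q$, put $\Lambda$ neurons whose indices have the parity of $i$ at $-c+i/\Lambda$. This takes at most $c\Lambda/2\le\lfloor n/2\rfloor$ neurons of each parity. Set the other $w_j$ to zero. For $t<0$ we obtain

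$$f(t,e_a)=-2+4\Lambda\,\sigma(t+c)+8\Lambda\sum_{i=1}^q(-1)^i\sigma(t+c-i/\Lambda).$$

This is a sawtooth of order $q$ on $[-c,-c+c/\Lambda]\subset(-\infty,0)$, with slopes $\pm4\Lambda$. Take as inputs the samples of all $d+1$ sawtooth functions. There are $2m+2cd\le N$ of them, and we repeat inputs to reach $N$.

Let $\hat f$ have $m+k=n+\kappa$ neurons and error at most $1/3$. A neuron contributes $v\sigma(\beta t+u\cdot x+b)$ to its output. If $v\beta=0$, this is constant on every line. Otherwise, on every line it is an affine function plus a hinge of size $v|\beta|$. If $u_a=0$, that hinge has the same position on $x=e_a$ as on $x=0$.

Apply Lemma 2(b) on $x=0$. All but at most $5\kappa$ neurons have a pinned hinge there. A pinned hinge has positive position and absolute size at most $32/3$.

Now fix $a$. At least $q-5\kappa=q/2$ windows on the line $x=e_a$ are served only by these pinned neurons. By Lemma 2(a), each such window needs total size at least $16\Lambda/3$, and hence at least $\Lambda/2$ neurons. The windows lie in $t<0$, so all these neurons have $u_a\ne0$. Summing over $a$, the number of non-zero weights is at least

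$$d\cdot\frac{q\Lambda}{4}\;\ge\;\frac{N}{88\kappa}\cdot\frac{10}{11}\cdot\frac n8\;\ge\;\frac{Nm}{900\kappa}.\qquad\square$$

**Corollary 1** (Deep-Trim needs a quadratic budget)**.** *For each of the squared, hinge and logistic losses, there is a constant $\epsilon>0$ such that Deep-Trim$(\epsilon)$ with $J=2$ and $k_{\mathcal S}\le1$ can require $\Omega(N^2)$ non-zero weights.*

*Proof.* Use Theorem 1 with $k=0$ and $m=\lfloor N/4\rfloor$, and let $y_i\in\{\pm1\}$ be the outputs of $f$. For the squared loss $\frac12\sum_i(\hat f(x_i)-y_i)^2$, take $\epsilon=1/18$.

For the other two losses, list each input three times, with labels $y_i,y_i,-y_i$. The loss of this triple is a convex function of $y_i\hat f(x_i)$ with a unique minimizer $u^*$. Here $u^*=1$ for the hinge loss and $u^*=\ln2$ for the logistic loss. The pre-trained network $u^*f$ minimizes the loss of every triple. A sufficiently small constant $\epsilon$ therefore forces $|\hat f/u^*-f|\le1/3$ on all inputs. □

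The corollary also holds for layers without biases, as they are written in the Deep-Trim paper. Append a constant input, spend one more neuron on the output bias, and use Theorem 1 with $k=1$. Thus the conditions behind the budget $JNk_{\mathcal S}$ cannot be dropped, whatever the regularizer or solver.

For deeper networks we compose sawtooth functions, as in Telgarsky (2016). Following Serra et al. (2018), we obtain $m+1$ pieces from $m$ neurons.

**Theorem 2** (Any depth, no spare neurons)**.** *If $J\ge3$, $m\ge8$ and $N\ge4(m+1)^{J-1}$, then*

$$8^{-J-1}Nm\;\le\;\tau_J(N,m,0)\;\le\;N(m+1).$$

*Proof.* The upper bound follows from (1). Put $L=J-1$ and $d=\lfloor N/4\rfloor$.

*The network.* Let $A=m+\frac12$ and $\theta_i=(i-\frac12)/A$. Set $c_1=-3A$ and $c_i=2A(-1)^i$ for $i\ge2$. Set $\eta_3=-1$ and $\eta_i=1$ otherwise. The function

$$\phi(u)=5+\sum_{i=1}^m c_i\,\sigma\big(\eta_i(u-\theta_i)\big)$$

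has $\phi(0)=0$ and slopes $2A,-A,A,-A,\dots$. Each of its $m+1$ pieces on $[0,1]$ maps onto $[0,1]$. Consider the network

$$u_0=t,\qquad z_{j,i}=\eta_i(u_{j-1}-\theta_i),\qquad u_j=5+\sum_i c_i\sigma(z_{j,i}),$$

with output $4u_L-2$. On $[0,1]$ it computes a sawtooth $\psi$ of order $n=(m+1)^L-1$, whose absolute slopes are at most $4(2A)^L$.

We modify this network so that at every point $(0,e_a)$ its pre-activations are

$$z_{j,1}=2H^{L+1-j},\qquad z_{j,2}=3H^{L+1-j},\qquad z_{j,i}=(-1)^i\quad(i\ge3),\tag{2}$$

where $H$ is large. For $j=1$, weights on $x$ achieve this. If (2) holds in layer $j$, the two large terms in $u_j$ cancel, so $u_j$ does not depend on $H$. We then obtain (2) in layer $j+1$ by changing the weights that leave neuron $(j,1)$ by $O(1/H)$.

As $H\to\infty$, the modified network $f$ tends to $\psi$ on the sample in the line $x=0$. Near $(0,e_a)$, the active neurons of each layer are those with $i=1$ or $i$ even. So $f$ is affine there, and its slope in $t$ tends to

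$$4\big(A(2\lfloor m/2\rfloor-3)\big)^L\;\ge\;4(Am/2)^L.$$

Take as inputs the sample of $\psi$ on $x=0$, together with $(0,e_a)$ and $(h,e_a)$ for each $a$. These are at most $N$ points. Choose $H$ large, then $h>0$ small, then $\delta$ small. Any $\hat f$ within $\delta$ of $f$ on the inputs is then within $1/3$ of $\psi$ on its sample. It also has slope at least $2(Am/2)^L$ somewhere on each line $x=e_a$.

*The line $x=0$.* Let $\hat f$ have width $m$. Call the whole line the level-0 interval. The pre-activations of layer $j$ are affine on each level-$(j-1)$ interval, and cutting at their sign changes gives the level-$j$ intervals. Each interval is cut at most $m$ times, so the output has at most $n$ kinks. By Lemma 2(a) it has at least $n$. Hence every neuron of layer $j$ changes sign inside every level-$(j-1)$ interval, and different neurons of the layer do so at different points.

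For a neuron $\nu$, including the output, let $B_\nu$ be the largest absolute slope of its pre-activation on this line. Lemma 2(b) with $\kappa=0$ gives $B_{\rm out}\le\frac{16}3(2A)^L$.

Let $W_{\mu\nu}$ be the weight from a hidden neuron $\nu$ to a neuron $\mu$ of the next layer. Neuron $\nu$ changes sign at a point where its absolute slope is $B_\nu$, and the other activations of its layer are affine near that point. The slope of the pre-activation of $\mu$ therefore jumps there by $W_{\mu\nu}B_\nu$. This gives

$$|W_{\mu\nu}|B_\nu\le2B_\mu.\tag{3}$$

*The line $x=e_a$.* Define $D_\nu$ on this line as $B_\nu$ was defined on $x=0$. Let $s$ be the number of non-zero weights on $x_a$. Only $s$ first-layer activations differ between the two lines, and the slope of each differs by at most $B_\nu$. By (3), $D_\mu\le(1+2s)B_\mu$ in layer 2. Again by (3), each further layer multiplies the largest ratio $D_\mu/B_\mu$ by at most $2m$. Therefore

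$$\tfrac38(m/4)^L\;\le\;D_{\rm out}/B_{\rm out}\;\le\;(1+2s)(2m)^{L-1}.$$

The left side exceeds 1, while $s=0$ would give $D_{\rm out}=B_{\rm out}$. So $s\ge1$, and $3s\ge1+2s\ge\frac34\,8^{-L}m$. Summing over the $d\ge N/8$ coordinates proves the lower bound. □

## 4 SPARE-TRIM: ALGORITHMS

By Lemma 1, a layer is cheap on any set of samples of low rank. Both of our constructions keep the original network on such a set and correct the other samples in batches. Fitting one batch at a time is Baum's idea, and fitting real values with a difference of two ReLUs is taken from Bubeck et al. (2020). Their general-position assumption is replaced by the following elementary lemma, which may well be folklore.

**Lemma 3.** *Let $Z$ be a finite non-empty set of pairwise non-parallel vectors on which some linear functional is positive. Then there is a linear functional $g$, non-zero at every point of $Z$, such that $\{z\in Z:g(z)>0\}$ is a basis of $\operatorname{span}Z$.*

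*Proof.* We use induction on the rank $r$. If $r=1$, then $Z$ is a single vector. Otherwise the pointed cone generated by $Z$ has a facet. So there is a functional $\pi\ge0$ on $Z$ for which $Z_0=Z\cap\ker\pi$ has rank $r-1$. Let $g_0$ satisfy the lemma for $Z_0$.

The vectors $z/\pi(z)$ with $z\in Z\setminus Z_0$ are distinct. After a small perturbation of $g_0$, so are the numbers $g_0(z)/\pi(z)$. Choose $\theta$ just below the largest of them, and put $g=g_0-\theta\pi$. The signs on $Z_0$ are unchanged, and $g$ is positive at exactly one vector outside $Z_0$. □

**Trimming with Many Spare Neurons.** In the first construction, each batch receives its own pair of spare neurons.

**Theorem 3** (Spare-Trim without distortion)**.** *For all $J\ge2$ and $k\ge3$,*

$$\tau_J(N,m,k)\;\le\;\frac{8Nm}{k}+4N+2J,$$

*and this budget is attained with $\delta=0$.*

*Proof.* Put $T=\lfloor(k-1)/2\rfloor\ge k/4$. Let $h_i^{(j)}$ be the vector of layer-$j$ activations of $f$ on sample $i$, with a constant 1 appended. Layer 0 is the input.

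*Batches.* Start with $S=S_0=[N]$. For $j=1,\dots,J-1$, repeat the following step $T$ times, or until $S$ is empty. Apply Lemma 3 to the set $\{h_i^{(j-1)}:i\in S\}$, and remove from $S$ the batch $B$ of samples on which $g>0$.

Let $S_j$ be the set that remains after these steps, and let $r_j$ be the rank of $\{h_i^{(j-1)}:i\in S_j\}$. If $S_j$ is non-empty, each of the $T$ batches had at least $r_j$ samples. Hence $Tr_j\le|S_{j-1}|-|S_j|$ in all cases, and $\sum_j r_j\le N/T$.

*Original neurons.* By Lemma 1, give each neuron of hidden layer $j$ at most $r_j$ non-zero incoming parameters while preserving its value on $S_j$. Keep the output weights if $r_{J-1}\ge1$, and set them to zero otherwise. By induction on $j$, the trimmed network has the original layer-$j$ activations on $S_j$. It agrees with $f$ on $S_{J-1}$ and has at most $2mN/T+1$ non-zero parameters.

*Corrections.* Treat the batches in reverse order. Suppose that $B$ was removed from $S$ at layer $j$ by the functional $g$, and that the current output is correct on $S\setminus B$. On $S$, both $f$ and the current output are functions of $h_i^{(j-1)}$. The distinct vectors $h_i^{(j-1)}$ with $i\in B$ are linearly independent. So some linear functional $\ell$ equals the residual on $B$. For large $M$, the difference

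$$\sigma(Mg+\ell)-\sigma(Mg)$$

equals $\ell$ on $B$ and zero on $S\setminus B$.

Compute this difference with two spare neurons in layer $j$, trimmed on $S$ by Lemma 1, and add it to the output. The output is now correct on $S$. Its values outside $S$ are corrected when the earlier batches are treated. Including its outgoing weights, the pair costs at most $2|B|+2\le4|B|$ parameters.

Finally, one spare neuron in each of the layers $2,\dots,J-1$ carries the running sum of the corrections. A large bias keeps it active on all inputs, and the output bias cancels these offsets. This adds $2(J-2)$ parameters. Each layer uses at most $2T+1\le k$ spare neurons. □

We may also run the first-layer steps until no sample remains, using no original network. This shows that *any* $N$ distinct inputs with any real labels are fitted by one hidden layer with at most $2N$ neurons and $4N$ non-zero parameters. So the $O(N)$ bound of Nakhleh and Nowak (2025) holds without general position.

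**Corollary 2** (Optimal budgets)**.** *For all $k\ge0$ and $N\ge4m$, with absolute constants,*

$$\tau_2(N,m,k)=\Theta\Big(N+\frac{Nm}{k+1}\Big).$$

*Moreover, $\max_m\tau_2(N,m,0)=\Theta(N^2)$ and $\max_m\tau_3(N,m,0)=\Theta(N^{3/2})$.*

*Proof.* The first statement combines Theorems 1 and 3 with (1), which covers the cases $k<3$ and $m<23(k+1)$. The lower bounds on the two maxima follow from Theorems 1 and 2.

For the upper bound at $J=2$, use (1) if $m<2N$ and the interpolant just described otherwise. At $J=3$, use Fact 1 to reduce the width to at most $m_0$, and then apply (1). □

**Trimming with Six Spare Neurons.** In a deeper network the original neurons can do two jobs. On a low-rank set of inputs they compute the original function. Elsewhere they act as the correcting pairs, and the spare neurons switch between the two roles.

**Theorem 4** (Six spare neurons suffice)**.** *For all $J\ge4$ and $N\ge2$,*

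$$\tau_J(N,m,6)\;\le\;38N(1+\ln N)+J(m+7)^2.$$

*Furthermore, $\tau_J(N,m,6)=O(N\log N+JN)$ uniformly in $m$.*

*Proof.* Discard repeated inputs and append a constant 1 to each. This gives a set $X$ of pairwise non-parallel vectors, on which the first-layer pre-activations $z_\nu$ are linear functionals.

Let $V$ be the weight matrix of the second layer and $b$ its bias vector. Perturb $V$ so that all its square submatrices are invertible and the outputs on $X$ move by at most $\delta$. This is the only approximation. We call the perturbed network $f$ and reproduce it exactly.

Put $\rho=\lfloor\ln N\rfloor+1$. If $m<8\rho$, then (1) gives the first bound. Otherwise let $n$ be the largest integer with $8\rho2^n\le m$, and put $a_i=2^{n-i}$ for $0\le i\le n$.

*Step 1: a chain of subspaces.* This step is a dyadic form of the principal partition of a matroid (see Fujishige (2009)). Let $C_{-1}=\emptyset$. For $i=0,\dots,n$, choose $C_i$ to maximize $|C|-a_i\operatorname{rank}C$ over $C_{i-1}\subseteq C\subseteq X$. Since $a_n=1$, we may take $C_n=X$.

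Write $F_i=\operatorname{span}C_i$ and $r_i=\dim F_i$, and let $F_i^\perp$ be the space of functionals vanishing on $F_i$. We call $C_0$ the *core*, and $C_i\setminus C_{i-1}$ *block $i$* for $i\ge1$.

Comparing $C_i$ with $C_{i-1}$ gives $a_i(r_i-r_{i-1})\le|C_i|-|C_{i-1}|$. Since the $a_i$ halve at each step,

$$\sum_{i=0}^n a_ir_i\;\le\;2\sum_{i=0}^n a_i(r_i-r_{i-1})\;\le\;2N.\tag{4}$$

Comparing $C_i$ with $C_i\cup S$ gives

$$|S|\le a_i\operatorname{rank}(S\bmod F_i)\qquad\text{for all }S\subseteq X\setminus C_i.\tag{5}$$

In particular, no point of $X\setminus C_i$ lies in $F_i$. Fix $g_i\in F_i^\perp$ that is non-zero at every point of $X\setminus C_i$.

*Step 2: batches.* Consider the vectors $x'-\lambda x$ that lie in $F_{i-1}$, where $\lambda\in\mathbb R$ and $x\ne x'$ belong to the same block $i$. There are finitely many of them, and none is zero. Fix a functional $p$ that is positive on $X$ and non-zero at all of them. A small generic perturbation of the constant coordinate will do.

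We claim that for every non-empty subset $S$ of block $i$ there is $u\in F_{i-1}^\perp$ with two properties:

- $u(x)\ne p(x)$ for every $x\in X$;
- $B=\{x\in S:u(x)>p(x)\}$ is a basis of $\operatorname{span}S$ modulo $F_{i-1}$.

To see this, work in the span of $S$ modulo $F_{i-1}$. The polyhedron of functionals $u$ with $u\le p$ on $S$ contains 0 and contains no line. It therefore has a vertex $u_0$, whose tight set $Z\subseteq S$ spans this space. On $Z$ we have $u_0=p>0$.

The points of $Z$ are pairwise non-parallel modulo $F_{i-1}$. Otherwise some $x'-\lambda x\in F_{i-1}$ would satisfy $p(x'-\lambda x)=u_0(x'-\lambda x)=0$. Lemma 3 thus gives a functional $u_1$ for $Z$. Add a small positive multiple of $u_1$ to $u_0$, extend the result to an element of $F_{i-1}^\perp$, and perturb it slightly within $F_{i-1}^\perp$ to obtain the first property. This proves the claim.

Remove such batches $B$, with functionals $u_B$, until block $i$ is empty. By (5), each batch removes at least a fraction $1/(2a_i)$ of what remains. Since $Ne^{-\rho}<1$, block $i$ has at most $2a_i\rho$ batches.

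*Step 3: the first layer.* Assign to each batch a pair of original second-layer neurons. Assign to each block two groups of original first-layer neurons, marked $+$ and $-$. Each group has two neurons for every batch of the block. All assignments can be disjoint, because $\sum_{i\ge1}8a_i\rho\le8a_0\rho\le m$.

Four spare first-layer neurons compute $\sigma(\pm g_0)$ and $\sigma(\pm Mg_0-p)$. For large $M$, the combination

$$\tilde p=M\sigma(g_0)+M\sigma(-g_0)-\sigma(Mg_0-p)-\sigma(-Mg_0-p)$$

is zero on the core and equals $p$ on the rest of $X$.

Trim each unassigned first-layer neuron $\nu$ on $F_0$ by Lemma 1, and let $h_\nu$ be its activation.

A neuron $\nu$ of block $i$ with mark $s_\nu$ will receive a functional $w_\nu\in F_{i-1}^\perp$ in Step 4. Given $w_\nu$, choose $M_\nu$ so large that $z_\nu+w_\nu+M_\nu s_\nu g_0$ has the sign of $s_\nu g_0$ on $C_i\setminus C_0$. Trim this functional on $F_i$ to obtain the new pre-activation $\hat z_\nu$, and put $h_\nu=\sigma(\hat z_\nu)-M_\nu\sigma(s_\nu g_0)$. Then

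$$h_\nu=\sigma(z_\nu)\ \text{ on }C_0,\qquad h_\nu=\mathbf 1[s_\nu g_0>0]\,(z_\nu+w_\nu)\ \text{ on }C_i\setminus C_0.\tag{6}$$

In particular, the values of $h_\nu$ on $C_{i-1}$ do not depend on $w_\nu$ or $M_\nu$.

*Step 4: the second layer.* Give each original neuron $\mu$ the pre-activation $b_\mu+\sum_\nu V_{\mu\nu}h_\nu$. If $\mu$ is assigned to a batch $B$, also subtract $M_B\tilde p$, with $M_B$ chosen below. These are affine functions of the first-layer activations, and on the core they have their original values.

Treat the blocks in the order $i=1,\dots,n$. Suppose we are given functionals $v_\mu\in F_{i-1}^\perp$, one for each second-layer neuron of block $i$. Square submatrices of $V$ are invertible, so we can solve $\sum_\nu V_{\mu\nu}w_\nu=v_\mu$ for all these $\mu$. We do so once with $\nu$ ranging over the $+$ group and once over the $-$ group. By (6), the pre-activation of $\mu$ on $C_i\setminus C_0$ is then

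$$\gamma_\mu+v_\mu-M_Bp,$$

where the function $\gamma_\mu$ does not depend on any weight chosen for blocks $i,\dots,n$.

For the pair $\mu,\mu'$ of batch $B$, take $v_\mu=M_Bu_B+\ell_B$ and $v_{\mu'}=M_Bu_B$, where $\ell_B\in F_{i-1}^\perp$. Given $\ell_B$, choose $M_B$ so large that both pre-activations have the sign of $u_B-p$ on $C_i\setminus C_0$. The difference of the two activations is then

$$\Delta_B=\mathbf 1[u_B>p]\,(\gamma_\mu-\gamma_{\mu'}+\ell_B)\qquad\text{on }C_i\setminus C_0.$$

It vanishes on $C_{i-1}\setminus C_0$ and on the batches of block $i$ removed after $B$. On $B$ it can take any values, since $B$ is independent modulo $F_{i-1}$.

Choosing the $\ell_B$ in reverse order of removal, we can therefore make the sum of the $\Delta_B$ of block $i$ take any prescribed values on that block. We then fix the $M_B$, the $w_\nu$ and the $M_\nu$, in that order, and pass to the next block.

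*Step 5: separating the blocks.* The pairs of block $i$ may still be active outside $C_i$. Let the last two spare first-layer neurons compute $\sigma(\pm G)$, where $G=\sum_iQ^ig_i$. As $Q\to\infty$, the function $|G|$ is zero on the core and has exact order $Q^{i-1}$ on block $i$.

Subtract $Q^{1/2-i}|G|$ from both pre-activations of every pair of block $i$. On $C_i\setminus C_0$ this common shift tends to zero, so for large $Q$ it changes neither the signs nor $\Delta_B$. On $X\setminus C_i$ it tends to infinity and switches both neurons off. Hence the sum $R=\sum_B\Delta_B$ over all batches can be given any prescribed values outside the core.

*Step 6: the output.* On the core, $|R|\le c$, where $c$ is the largest sum of second-layer activations of $f$ at a point of $X$.

Let one spare second-layer neuron compute $|g_0|$. Connect it with large negative weights to all original neurons of the third hidden layer, which exists because $J\ge4$. The original upper layers now output $f$ on the core and a constant $y_0$ on the rest of $X$. Both $c$ and $y_0$ are known before Step 4.

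Two spare third-layer neurons compute $\sigma(R-c)$ and $\sigma(-R-c)$. Copy them through any later layers and add their difference to the output. This difference is zero on the core, and as a function of $R$ it takes every real value. Prescribe $R$ outside the core so that the difference equals $f-y_0$. The resulting network equals $f$ on $X$.

*Step 7: counting.* Since $m<16a_0\rho$, inequality (4) bounds the cost of the original first-layer neurons by

$$mr_0+\sum_{i\ge1}8a_i\rho\,r_i\;\le\;32\rho N.$$

By Lemma 1, the six spare first-layer neurons cost at most $6N$. Every other layer has at most $(m+7)^2$ parameters. This proves the first bound, which is $O(N\log N+JN)$ when $m<m_0$.

If $m\ge m_0$, let a single first-layer neuron compute a positive function that is injective on $X$, at cost at most $N$. Apply Fact 1 in the next two layers, and carry the result to the output with one neuron per layer. This uses $O(N+J)$ parameters. □

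For example, fix $J\ge4$ and take $N=4(m+1)^{J-1}$. By Theorems 2 and 4, six spare neurons per layer reduce the optimal budget from order $m$ per sample to $O(\log m)$ per sample. By Corollary 2, the same saving with one hidden layer requires $\Omega(m/\log m)$ spare neurons.

## 5 CONCLUSION

We have studied how sparse a ReLU network can be made while keeping its outputs on $N$ arbitrary inputs. Within the original architecture, the worst case allows no more than a constant-factor gain over trimming each neuron separately, once $N$ is large and the depth is fixed. With one hidden layer, $k$ spare neurons save a factor of order $k$, until the budget reaches order $N$. With three or more hidden layers, six spare neurons restore the Deep-Trim budget up to a constant factor and an additive $O(N\log N)$.

Our constructions preserve only the training outputs and may use very large weights, so we make no claim about test error. We have not determined the exact dependence on $k$ for two hidden layers, or whether the logarithm in Theorem 4 is needed.

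## REFERENCES

Alireza Aghasi, Afshin Abdi, Nam Nguyen, and Justin Romberg. Net-Trim: Convex pruning of deep neural networks with performance guarantee. In *Advances in Neural Information Processing Systems*, 2017.

Anonymous. Deep-Trim: Revisiting L1 regularization for connection pruning of deep network. Manuscript under double-blind review.

Eric B. Baum. On the capabilities of multilayer perceptrons. *Journal of Complexity*, 4(3):193–215, 1988.

Sébastien Bubeck, Ronen Eldan, Yin Tat Lee, and Dan Mikulincer. Network size and weights size for memorization with two-layers neural networks. *arXiv:2006.02855*, 2020.

Satoru Fujishige. Theory of principal partitions revisited. In *Research Trends in Combinatorial Optimization*. Springer, 2009.

Anna Golubeva, Behnam Neyshabur, and Guy Gur-Ari. Are wider nets better given the same number of parameters? *arXiv:2010.14495*, 2020.

Song Han, Jeff Pool, John Tran, and William Dally. Learning both weights and connections for efficient neural network. In *Advances in Neural Information Processing Systems*, 2015.

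Arthur Jacot, Eugene Golikov, Clément Hongler, and Franck Gabriel. Feature learning in $L_2$-regularized DNNs: Attraction/repulsion and sparsity. *arXiv:2205.15809*, 2022.

Changwon Lee, Jeff Linderoth, and Thiago Serra. What is the sparsest neural network that fits the data? *arXiv:2612.50276*, 2026.

Liam Madden and Christos Thrampoulidis. Memory capacity of two layer neural networks with smooth activations. *arXiv:2308.02001*, 2023.

Julia Nakhleh and Robert D. Nowak. Global minimizers of $\ell^p$-regularized objectives yield the sparsest ReLU neural networks. *arXiv:2505.21791*, 2025.

Thiago Serra, Christian Tjandraatmadja, and Srikumar Ramalingam. Bounding and counting linear regions of deep neural networks. In *International Conference on Machine Learning*, 2018.

Matus Telgarsky. Benefits of depth in neural networks. In *Conference on Learning Theory*, 2016.

Chulhee Yun, Suvrit Sra, and Ali Jadbabaie. Small ReLU networks are powerful memorizers: A tight analysis of memorization capacity. In *Advances in Neural Information Processing Systems*, 2019. arXiv:1810.07770.
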